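# Minimax tests for high dimensional correlation matrices with unknown variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaled sample correlation matrices are used to test whether a correlation matrix equals a given matrix $R_0$. We determine the minimax power of this problem when the dimension $p$ and sample size $n$ satisfy $p/n\to y\in(0,\infty)$. If $y<1$, the optimal known-variance power is attainable for every positive definite $R_0$, however ill-conditioned. If $y\ge1$, the same holds whenever $n^{3/2}\lambda_{\min}(R_0)\to\infty$, with no condition on the largest eigenvalue. For $y>1$ this threshold is sharp, and we find the minimax separation rate below it. The tests apply to log-concave populations with an elliptical or a linear independent component structure. The matching impossibility results hold for Gaussian populations.

**Key words.** correlation matrix, minimax test, phase transition, rescaling matrix, elliptical structure, linear independent component structure.

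## 1. Introduction

Let $\mathbf y_1,\dots,\mathbf y_n$ be i.i.d. vectors in $\mathbb R^p$ with mean $\mu$, covariance matrix $\Sigma$ and correlation matrix $R$. Write $\widehat R_n$ for their sample correlation matrix. Given a positive definite correlation matrix $R_0$, consider

$$H_0:R=R_0\qquad\text{v.s.}\qquad H_1:R\ne R_0,\tag{1.1}$$

where the mean and the $p$ variances are unknown.

Spectral theory provides many tools for this problem. Jiang [15] and El Karoui [9] found the limiting spectral distribution of $\widehat R_n$. Gao et al. [10] and Yin et al. [22] proved central limit theorems for its linear spectral statistics, and Zhou and Yin [24] treated finitely many diverging spikes.

For (1.1) itself, Jennrich [14] gave a chi-square test in fixed dimension. In high dimensions, Yin et al. [21] and Zheng et al. [23] used, respectively,
$$T_1=\operatorname{tr}[(\widehat R_nR_0^{-1}-I)^2],\qquad T_2=\operatorname{tr}[(\widehat R_n-R_0)^2].$$
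Chen, Zheng and Zou [6] observed that neither statistic dominates the other. They combined the two through a joint central limit theorem for rescaled matrices $\widehat R_nM$, which in this application requires $R_0$ and $R_0^{-1}$ to be bounded. Their work raises the question of how much power is available in (1.1), and for which $R_0$.

The high dimensional optimality results closest to this question concern the identity null. Cai and Ma [3] found the minimax rate for $\Sigma=I$ and the exact worst-case power of a test based on [5]. Leung and Shao [17] obtained corresponding results for $R=I$. Hansen, Ploberger and Tong [12] studied local optimality of Frobenius tests against dense departures from the identity.

A specified covariance matrix can be reduced to the identity by whitening. A specified correlation matrix cannot, because whitening by $R_0$ may amplify the errors in the estimated variances without bound. This paper determines when that loss can be avoided. It can always be avoided for $y<1$. For $y>1$, the boundary is $\lambda_{\min}(R_0)\asymp n^{-3/2}$.

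Section 2 states the exact minimax power, and Section 3 gives the phase transition. Section 4 constructs a rescaling matrix and the tests. Section 5 applies the results to standard correlation models. All proofs are in Section 6.

## 2. Minimax power for testing $R=R_0$

We use the two population structures of [6], with log-concavity added.

**Assumption 1.** We have $\mathbf y_j=\Gamma x_j+\mu$, where $\Gamma$ is nonsingular. The $x_j$ are i.i.d. copies of a vector $x$ with mean zero, covariance $I$ and a log-concave density. One of the following holds.

- *Elliptical structure:* $x$ is spherically symmetric and $\operatorname{Var}(|x|^2)=O(p)$.
- *Linear independent component structure:* the entries of $x$ are i.i.d. with a fixed law.

**Assumption 2.** $p/n\to y\in(0,\infty)$.

Write $\Omega=R_0^{-1}$ and $\lambda=\lambda_{\min}(R_0)$. We measure the distance from the null by
$$\delta^2(R)=\inf_D\operatorname{tr}[(DRD\,\Omega-I)^2],\tag{2.1}$$
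where $D$ ranges over positive diagonal matrices. This is the distance of [3], minimized over the nuisance parameters. Near $R_0$ it is proportional to Jennrich's quadratic form; see [14, 16].

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Section 4 defines tests $\phi_{n,q}$ indexed by an integer $q$. They use neither the law of $x$ nor the separation $\epsilon$ below.

**Theorem 2.1.** *Under Assumptions 1–2, suppose that*
$$y<1\qquad\text{or}\qquad n^{3/2}\lambda\to\infty.\tag{2.2}$$
*Then $\lim_{q\to\infty}\limsup_n\sup_{H_0}|\mathrm E\phi_{n,q}-\alpha|=0$, and for every $\epsilon>0$,*
$$\liminf_{q\to\infty}\liminf_{n\to\infty}\ \inf_{\delta(R)\ge\epsilon}\mathrm E\phi_{n,q}\ \ge\ \Phi\Big(\frac{\epsilon^2}{2y}-z_\alpha\Big).$$

The infimum runs over all $(\mu,\Gamma)$ with $\delta(R)\ge\epsilon$. No spectral condition is imposed on the alternatives.

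For Gaussian populations, define the minimax power
$$\beta_n(R_0,\epsilon)=\sup_{\phi:\ \sup_{H_0}\mathrm E\phi\le\alpha}\ \ \inf_{\delta(R)\ge\epsilon}\mathrm E\phi,$$
where an empty infimum equals one.

**Theorem 2.2.** *Under Assumption 2, every sequence $R_0$ satisfies $\limsup_n\beta_n(R_0,\epsilon)\le\Phi(\epsilon^2/(2y)-z_\alpha)$. This remains true if the level is required only at $N(0,R_0)$. Consequently, under (2.2),*
$$\beta_n(R_0,\epsilon)\longrightarrow\Phi\Big(\frac{\epsilon^2}{2y}-z_\alpha\Big).$$

## 3. Phase transition of the minimax power when $p>n$

For $0<\lambda\le1$, let $R^{(\lambda)}$ be the correlation matrix whose off-diagonal entries all equal $-(1-\lambda)/(p-1)$. Its smallest eigenvalue is $\lambda$.

**Theorem 3.1.** *Let the population be Gaussian and let Assumption 2 hold with $y>1$. For $0<\lambda<\lambda'\le1/2$ and large $n$, every level-$\alpha$ test of $R=R^{(\lambda)}$ satisfies*
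$$\inf_{R=R^{(\lambda')}}\mathrm E\phi\le\alpha+Cn^{3/2}(\lambda'-\lambda)+C/n,\tag{3.1}$$
*where $C$ depends only on $y$. If $n^{3/2}\lambda\to0$, then $\beta_n(R^{(\lambda)},\epsilon)\to\alpha$ for every fixed $\epsilon$. If $n^2\lambda\to0$, this holds even for $\epsilon=\sqrt p/3$.*

Since always $\delta\le\sqrt p$, the last statement concerns separations of the largest possible order. The next theorem covers the range $\lambda\ge n^{-2}$.

**Theorem 3.2.** *Let Assumption 2 hold with $y>1$. For $n^{-2}\le\lambda_n\le1$, put*
$$\epsilon_n=1+\frac1{n^{3/2}\lambda_n}.$$
*Then*
$$\inf_{R_0:\ \lambda_{\min}(R_0)\ge\lambda_n}\beta_n(R_0,b_n\epsilon_n)\longrightarrow\begin{cases}1,&b_n\to\infty,\\ \alpha,&b_n\to0.\end{cases}$$

**Remark 3.1.** We do not determine the exact power at $\lambda\asymp n^{-3/2}$, or whether the eigenvalue condition is needed at $y=1$.

## 4. Rescaling matrix and test statistic

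The symbol $\circ$ denotes the entrywise product, and $D(a)$ is the diagonal matrix with diagonal $a$. Powers and quotients of vectors are entrywise. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

**Theorem 4.1.** *For every $R_0$ and $t\ge2$, the equation*
$$M^{-1}=R_0+t^{-1}R_0\circ G_1,\qquad G_1=(I+M\circ R_0)^{-1},\tag{4.1}$$
*has a positive definite solution, obtained by iteration from $M=\Omega$. It satisfies*
$$1-\frac1t\le(MR_0)_{kk}\le1,\qquad M\preceq\Omega\preceq\Big(1+\frac1{t\lambda}\Big)M,\qquad R_0\circ G_1\preceq tM^{-1}.\tag{4.2}$$

From now on $t=n^{3/4}$. For $A\in\{M,\Omega\}$, let $c_A$ be the vector of diagonal entries of $AR_0$, and put
$$\mathcal H_A(S)=A\circ S+D(c_A).$$
Also set
$$\Lambda=\Omega\circ R_0,\qquad \ell=1+(n\lambda)^{-1},\qquad G=(\Lambda+\ell I)^{-1}.$$

**Step 1: splitting.** Fix $q\ge40$ and let $m=\lfloor n/q^2\rfloor$. A *block* consists of $m$ differences $(\mathbf y_i-\mathbf y_j)/\sqrt2$ of disjoint pairs. Form disjoint blocks $\mathcal B_0,\dots,\mathcal B_3$ and $8q$ further blocks. Set aside $m$ more observations, and subtract their mean from the remaining $N=n-(16q+9)m$ observations. These form the main sample $\mathcal B_*$. Then $p/N\to y_q$, and $y_q\to y$ as $q\to\infty$.

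Divide each coordinate of all the data by its root mean square in $\mathcal B_0$. Denote the rescaled vectors by $z_i$. For a block, put $S=m^{-1}\sum z_iz_i^\top$. With $S_1$ computed from $\mathcal B_1$, let
$$u=2\mathcal H_M(S_1)^{-1}c_M,\qquad W=D(u)MD(u).$$

**Step 2: estimating the inverse standard deviations.** We use the recursion
$$d^{(j)}=d^{(j-1)}-K\{\mathcal H_A(S^{(j)})d^{(j-1)}-2c_A\},\tag{4.3}$$
where each $S^{(j)}$ comes from a fresh block. There are two versions, one for each condition in (2.2).

- *Version I* ($y<1$, with $q$ so large that $y_q<1$). Let $S_*$ be the centered sample covariance matrix of $\mathcal B_*$, with divisor $N$. Let $\gamma=(1-\sqrt{p/N})^2/2$. Take
$$A=\Omega,\qquad d^{(0)}=2\mathcal H_\Omega(S_*)^{-1}c_\Omega,\qquad K=\gamma\mathcal H_\Omega(S_*)^{-1}.$$
Set $\hat d=d^{(q)}$ and $\zeta_n=n^{-1/2}$.
- *Version II.* Take $A=M$, $d^{(0)}=u$ and $K=\mathcal H_M(S_1)^{-1}$. Compute $d^{(5)}$ three times on separate blocks, obtaining $d,d',d''$. With one more block, set
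$$\hat d=d-D(d')\,G\,D(d'')\{\mathcal H_\Omega(S)d-2c_\Omega\},\qquad\zeta_n=\ell n^{-1/2}.\tag{4.4}$$

Produce eight copies $\hat d_1,\dots,\hat d_8$ on separate blocks, keeping $d^{(0)}$ and $K$ fixed. For $a=1,\dots,4$, let $\hat A_a$ be the symmetric part of $D(\hat d_{2a-1})\Omega D(\hat d_{2a})$.

**Step 3: the statistic.** For a sample $\mathcal B$ of size $k$, define
$$U(\mathcal B;A,A')=\frac1{k(k-1)}\sum_{i\ne j}\operatorname{tr}[(Az_iz_i^\top-I)(A'z_jz_j^\top-I)].$$
Put
$$V=U(\mathcal B_2;\hat A_1,\hat A_2)-U(\mathcal B_2;W,W),\qquad V'=U(\mathcal B_3;\hat A_3,\hat A_4)-U(\mathcal B_3;W,W),$$
$$T=U(\mathcal B_*;W,W)-(p/m)^2+V.$$
The test $\phi_{n,q}$ rejects if any of the following occurs:

- (R1) $T>2(p/N)z_\alpha$;
- (R2) $|V-V'|>\zeta_n^{1/4}$ or $|U(\mathcal B_2;W,W)|>n^{1/3}$;
- (R3) $\min_k\hat d_{1k}<1/2$ or $\max_k|\hat d_{1k}-\hat d_{2k}|>n^{-1/16}$.

**Remark 4.1.** Independent copies of $\hat d$ prevent its variance from biasing $U$. Each copy is a polynomial in its own blocks. As a result, any alternative that makes $V$ or $\hat d$ too variable is detected by (R2) or (R3), and $\hat d$ needs to be analyzed only under $H_0$.

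The statistic $U$ extends that of [5, 3], and the use of separate nuisance estimates follows the idea of [18]. Equation (4.1) resembles the matrix fixed-point equations of [13], and its role is similar to leverage reweighting in [7].

## 5. An application

**Example 5.1.** Let $R_0=(\rho^{|k-l|})$. Then $\lambda\ge(1-|\rho|)/2$, so Theorem 2.1 applies for every $y$ when $n^{3/2}(1-|\rho|)\to\infty$. This includes $\rho=1-c/p$, for which the condition number has order $n^2$.

For comparison, Example 3.1 and Theorem 6.1 of [6] give $T_1$ the limiting null variance $4y^2\{1+4y\rho^2/(1-\rho^2)\}$ for fixed $\rho$. The limiting null variance of $T$, as $n\to\infty$ and then $q\to\infty$, is $4y^2$.

**Example 5.2.** Let $R_0=BB^\top+D(\psi)$ be a factor model. Theorem 2.1 applies if $n^{3/2}\min_k\psi_k\to\infty$, whatever the number and strength of the factors.

**Example 5.3.** The matrix $R^{(\lambda)}$ describes standardized variables whose sum is almost constant. If the variances are known, the sample variance of this sum consistently distinguishes $\lambda$ from $2\lambda$, however small $\lambda$ is. If they are unknown and $y>1$, Theorem 3.1 rules this out for $\lambda=o(n^{-3/2})$.

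The block sizes and thresholds in Section 4 are chosen for the asymptotic proofs. We make no claim about their performance in small samples.

## 6. Proofs of Theorems 2.1, 2.2, 3.1, 3.2 and 4.1

We argue along arbitrary sequences of parameters, which gives the stated uniformity. Unless noted otherwise, $q$ is fixed. Constants may depend on $q$, $y$ and the law of $x$, but not on $R_0$ or $\Gamma$. We write $\|a\|_B^2=a^\top Ba$. We repeatedly use the Schur product theorem: $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$.

### 6.1. Some preparatory work

Let $f\ne0$ be a polynomial of degree at most $\kappa$ in a log-concave random vector. Carbery and Wright [4, Theorems 7–8] proved the dimension-free bounds
$$\|f\|_{L^j}\le C_{j,\kappa}\|f\|_{L^2},\qquad \mathrm P(|f|\le\eta)\le C\kappa\,(\eta/\|f\|_{L^2})^{1/\kappa}.\tag{6.1}$$
If $f'$ is an independent copy and $0<\eta<1$, it follows that
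$$\mathrm P\big(|f-f'|\le\eta,\ |f-\mathrm Ef|>\eta^{1/4}\big)\le C\kappa\,\eta^{1/(2\kappa)}.\tag{6.2}$$
Indeed, use Chebyshev's inequality if $\operatorname{Var}f\le\eta$, and otherwise apply (6.1) to $f-f'$.

**Lemma 6.1.** *Under Assumption 1, both $x$ and a normalized difference $(x-x')/\sqrt2$ satisfy (a) and (b).*

*(a) $\operatorname{Var}(x^\top Bx)\le C\|B\|_F^2$ for every $B$.*

*(b) Let $Z$ be a $p\times p$ matrix that is linear in $x$, with $\|\mathrm EZZ^\top\|\le v$ and $\|\mathrm EZ^\top Z\|\le v$. Then $(\mathrm E\|Z\|^j)^{1/j}\le C_j\sqrt v\log^2p$ for every $j$.*

*(c) If $p/N\to y_q<1$, the extreme eigenvalues of the centered sample covariance matrix of $N$ copies of $x$ converge in probability to $(1\pm\sqrt{y_q})^2$.*

*Proof.* For the linear structure, (a) follows by expansion. For the elliptical structure and symmetric $B$, it follows from
$$\mathrm E(x^\top Bx)^2=\frac{\mathrm E|x|^4}{p(p+2)}\{(\operatorname{tr}B)^2+2\|B\|_F^2\}.\tag{6.3}$$

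For Gaussian or Rademacher coefficients, $\mathrm P(\|Z\|>s)\le2pe^{-s^2/(2v)}$ by [19, Theorem 1.5]. In the linear case, symmetrize, condition on the $|x_k|$, and use that $\max_k|x_k|$ has $L^j$ norm $O(\log p)$. In the elliptical case, compare the moments of $|x|$ with those of a Gaussian radius, using (6.1). This gives (b). Both properties pass to differences, by expansion and the triangle inequality.

For the linear structure, (c) is the Bai–Yin theorem [1] and its centered form [20]. For the elliptical structure, write $x_i=\xi_ig_i$ with $g_i$ standard Gaussian. By (6.1), $\max_i|\xi_i-1|\to0$ in probability, so (c) follows from the Gaussian case. ∎

**Lemma 6.2.** *Let $U(P,P')$ be the statistic $U$ computed from $k\asymp n$ copies of $x$, or of its normalized difference. Let $U_0=U(I,I)$, and let $P=I+F$ and $P'=I+F'$ be deterministic and symmetric.*

*(a) We have $U_0=O_P(1)$ and*
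$$\mathrm E\{U(P,P')-U_0-\operatorname{tr}FF'\}^2\le\frac Cn\big(\|F\|_F^2+\|F'\|_F^2+\|FF'\|_F^2\big)+\frac C{n^2}\|F\|_F^2\|F'\|_F^2.$$

*(b) For copies of $x$, $kU_0/(2p)\Rightarrow N(0,1)$.*

*(c) Suppose $\|F\|_F^2\le n^{2/5}$. If the mean of $m$ further copies of $x$ is subtracted from every $x_i$, then $U(P,P)$ becomes $U_0+\|F\|_F^2+(p/m)^2+o_P(1)$.*

*Proof.* (a) Put $X_i=x_ix_i^\top-I$. The kernel is $\operatorname{tr}[(F+PX_i)(F'+P'X_j)]$, so
$$U(P,P')=\operatorname{tr}FF'+\frac1k\sum_i\operatorname{tr}[(F'P+FP')X_i]+\frac1{k(k-1)}\sum_{i\ne j}\operatorname{tr}(PX_iP'X_j).$$
Lemma 6.1(a) bounds the linear term. Applied twice, it also gives
$$\mathrm E\{\operatorname{tr}(BX_1B'X_2)\}^2\le C\|B\|_F^2\|B'\|_F^2.$$
In the last sum, terms belonging to different unordered pairs are orthogonal. Expanding $P$ and $P'$ there proves (a).

(b) Let $\mathcal C$ be the covariance operator of $X_1$ on symmetric matrices. It is bounded by Lemma 6.1(a). Its quadratic form equals $(2+o(1))\|B\|_F^2$ on matrices with zero diagonal in the linear case, and on traceless matrices in the elliptical case by (6.3). These subspaces have codimension at most $p$, so $\operatorname{tr}\mathcal C^2\sim2p^2$.

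The kernel $h=\operatorname{tr}(X_1X_2)$ is degenerate, and $\mathrm Eh^2=\operatorname{tr}\mathcal C^2$. By [11, Theorem 1], $U_0$ is asymptotically normal with variance $2k^{-2}\mathrm Eh^2$ if
$$(\operatorname{tr}\mathcal C^4+k^{-1}\mathrm Eh^4)/(\mathrm Eh^2)^2\to0.$$
This follows from the boundedness of $\mathcal C$ and (6.1).

(c) Write the shifted vectors as $x_i+\nu$. Then $\mathrm E\nu\nu^\top=I/m$ and $|\nu|^2=p/m+o_P(1)$. Also $\operatorname{tr}P^2=O(n)$, so $|P\nu|=O_P(1)$. Condition on $\nu$ and repeat the expansion in (a), replacing $F$ by $\tilde F=F+P\nu\nu^\top$ and $X_i$ by $X_i+Y_i$, where $Y_i=x_i\nu^\top+\nu x_i^\top$.

The linear term has variance $O_P(\|\tilde FP\|_F^2/n)=O_P(n^{-1/5})$. The degenerate terms containing some $Y_i$ have variance $O_P(n^{-2}|P\nu|^2\operatorname{tr}P^2)=O_P(1/n)$. The remaining degenerate term is $U_0+o_P(1)$, as in (a). Finally,
$$\operatorname{tr}\tilde F^2=\|F\|_F^2+2\nu^\top FP\nu+(|\nu|^2+\nu^\top F\nu)^2,$$
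and both $\mathrm E|\nu^\top FP\nu|$ and $\mathrm E|\nu^\top F\nu|$ are $O(n^{-1/2}\|F\|_F)=o(1)$. ∎

### 6.2. Proof of Theorem 4.1

The map
$$M\mapsto\{R_0+t^{-1}R_0\circ(I+M\circ R_0)^{-1}\}^{-1}$$
is continuous and increasing in the positive semidefinite order. Its values lie between $(R_0+I/t)^{-1}$ and $\Omega$. The iterates from $\Omega$ therefore decrease to a positive definite fixed point. Since $I\preceq R_0/\lambda$, the second claim in (4.2) follows. The third is immediate from (4.1). For the first, symmetry gives
$$1-(MR_0)_{kk}=\frac1t\sum_lM_{kl}(R_0)_{lk}(G_1)_{lk}=\frac1t\{(M\circ R_0)G_1\}_{kk}=\frac{1-(G_1)_{kk}}t\in[0,1/t].\qquad∎$$

### 6.3. Analysis of the estimator $\hat d$ under $H_0$

Let $\mathcal F$ be generated by $\mathcal B_0$, $\mathcal B_1$, the main sample and the observations used to center it. In Sections 6.3–6.4, $\Sigma$ denotes the covariance matrix of a rescaled observation given $\mathcal B_0$.

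Under $H_0$, a rescaled block vector has the form $z=D(\sigma)\Gamma_0x$, where $\Gamma_0\Gamma_0^\top=R_0$ and $x$ is a normalized difference. Thus $\Sigma=D(\sigma)R_0D(\sigma)$, and the target of estimation is $d^*=1/\sigma$. Each $\sigma_k^{-2}$ is an average of $m$ independent variables with mean one and bounded fourth moment. Hence $\mathrm E\sum_k(\sigma_k^{-2}-1)^4=O(1/n)$, which gives
$$\max_k|\sigma_k-1|=o_P(1),\qquad\sum_k(\sigma_k-1)^4=O_P(1/n).\tag{6.4}$$

For a random vector $v$, write $\langle v\rangle=\mathrm E(vv^\top\mid\mathcal F)$. The notation $A\lesssim B$ means $A\preceq O_P(1)B$.

**Lemma 6.3.** *Under $H_0$, there is an $\mathcal F$-measurable vector $d^\circ$ such that $\hat e=\sigma\circ(\hat d-d^\circ)$ satisfies*
$$\|\Lambda^{1/2}\langle\hat e\rangle\Lambda^{1/2}\|_F=O_P(\zeta_n),\qquad\max_k\langle\hat e\rangle_{kk}=O_P(n^{-1/2}).\tag{6.5}$$
*In Version II, $d^\circ=d^*$, and no condition on $\lambda$ is needed. In Version I,*
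$$\|d^\circ-d^*\|_{\mathcal H_\Omega(\Sigma)}\le\vartheta^q\,\Xi+o_P(1),\tag{6.6}$$
*where $\Xi\ge0$, $\mathrm E\Xi\le C_0$, and the constants $C_0$ and $\vartheta<1$ are independent of all large $q$. In both versions, $\|u-d^*\|_{\mathcal H_M(\Sigma)}=O_P(1)$.*

The proof occupies the next four subsections.

#### 6.3.1. The recursion

Let $A\in\{M,\Omega\}$ and $\mathcal H=\mathcal H_A(\Sigma)$. By (4.2), $\mathcal H\succeq I/2$. Since $(A\circ\Sigma)d^*=c_A\circ\sigma$, we have
$$r:=\mathcal Hd^*-2c_A=c_A\circ(\sigma-1)^2/\sigma,\qquad|r|=O_P(n^{-1/2}).$$
Put $B(a)=A^{1/2}D(\sigma\circ a)\Gamma_0$. Then
$$\|B(a)\|_F\le\|a\|_{\mathcal H},\qquad\|B(d^*)\|\le1,\qquad a^\top(A\circ zz^\top)d=x^\top B(a)^\top B(d)x.$$
For fixed $d$ and a fresh block, Lemma 6.1(a) therefore gives
$$\operatorname{Cov}\{(A\circ S)d\}\preceq Cm^{-1}(1+\|d-d^*\|_{\mathcal H}^2)\,\mathcal H,\tag{6.7}$$
with $C$ independent of $q$.

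The recursion (4.3) can be written as
$$d^{(j)}-d^*=(I-K\mathcal H)(d^{(j-1)}-d^*)-Kr-K\{A\circ(S^{(j)}-\Sigma)\}d^{(j-1)},$$
and the last term is a martingale difference. Suppose that $\|d^{(0)}-d^*\|_{\mathcal H}=O_P(1)$ and that $\|I-\mathcal H^{1/2}K\mathcal H^{1/2}\|\le\vartheta\le1$ with probability tending to one. Taking conditional means gives, for fixed $j$,
$$\|\mathrm E(d^{(j)}\mid\mathcal F)-d^*\|_{\mathcal H}\le\vartheta^j\|d^{(0)}-d^*\|_{\mathcal H}+O_P(n^{-1/2}).\tag{6.8}$$
Let $v_j=\|\mathcal H^{1/2}\operatorname{Cov}(d^{(j)}\mid\mathcal F)\mathcal H^{1/2}\|$. By (6.7), $v_j\le v_{j-1}+O_P(1/n)(1+pv_{j-1})$, and $v_0=0$. Hence
$$\operatorname{Cov}(d^{(j)}\mid\mathcal F)\lesssim n^{-1}\mathcal H^{-1}.\tag{6.9}$$
For the starting values we will use the identity
$$2\mathcal H_A(S)^{-1}c_A-d^*=-\mathcal H_A(S)^{-1}\big[r+\{A\circ(S-\Sigma)\}d^*\big].\tag{6.10}$$

#### 6.3.2. Version I

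By Lemma 6.1(c), with probability tending to one we have $\gamma\Sigma\preceq S_*\preceq4\Sigma$, and hence $\gamma\mathcal H\preceq\mathcal H_\Omega(S_*)\preceq4\mathcal H$. The contraction factor is then at most $1-\gamma/4$. This is bounded away from one uniformly in large $q$.

Apply (6.10) with $S=S_*$. By (6.7), with $N$ in place of $m$, the uncentered second moment matrix contributes a term whose squared $\mathcal H^{-1}$-norm has mean at most $Cp/N$. Centering contributes a term of norm at most $|\bar x|^2$, where $\bar x$ is the mean of the $N$ underlying vectors $x_i$. Since $\mathrm E|\bar x|^2=p/N$, we obtain $\|d^{(0)}-d^*\|_{\mathcal H}\le\Xi+o_P(1)$ with $\mathrm E\Xi\le C_0$.

Take $d^\circ=\mathrm E(\hat d\mid\mathcal F)$. Then (6.8) gives (6.6). Since $\mathcal H=D(\sigma)\Lambda D(\sigma)+I$, (6.9) gives (6.5).

#### 6.3.3. The estimates based on $M$

Now let $\mathcal H=\mathcal H_M(\Sigma)$. By (4.2) and (6.4), with probability tending to one,
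$$D(\sigma)\mathcal H^{-1}D(\sigma)\preceq2G_1.\tag{6.11}$$
Condition on such a $\sigma$, and put $Z=M^{1/2}D(z)\mathcal H^{-1/2}$. Then
$$Z^\top Z=\mathcal H^{-1/2}(M\circ zz^\top)\mathcal H^{-1/2},\qquad\mathrm EZ^\top Z\preceq I.$$
By (6.11) and (4.2),
$$\mathrm EZZ^\top=M^{1/2}(\Sigma\circ\mathcal H^{-1})M^{1/2}\preceq2M^{1/2}(R_0\circ G_1)M^{1/2}\preceq2tI.$$

Lemma 6.1(b) lets us truncate each $Z^\top Z$ at norm $n^{0.76}$. Both the failure probability and the change in mean are smaller than any power of $1/n$. The truncated matrices have second moment at most $n^{0.76}I$. The matrix Bernstein inequality [19, Theorem 1.4] therefore bounds the probability that their average deviates by more than $s\le1$ by $2p\exp(-cms^2/n^{0.76})$. Thus
$$\|\mathcal H^{-1/2}\mathcal H_M(S_1)\mathcal H^{-1/2}-I\|=O_P(n^{-0.11}).$$

Together with (6.7) and (6.10), this proves $\|u-d^*\|_{\mathcal H}=O_P(1)$. It also allows $\vartheta=n^{-1/10}$ in (6.8). Put $e=\sigma\circ d-1$, and define $e',e''$ from $d',d''$ in the same way. These vectors are conditionally i.i.d., and (6.8), (6.9) and (6.11) give
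$$\langle e\rangle\lesssim n^{-1}G_1\preceq n^{-1}I.\tag{6.12}$$

#### 6.3.4. The last step of Version II

We use the elementary relations
$$\Lambda\mathbf 1=\mathbf 1,\qquad\Lambda\preceq I/\lambda\preceq n\ell I,\qquad G\Lambda G\preceq G\preceq I/\ell.$$
Let $\tilde S=D(\sigma)^{-1}SD(\sigma)^{-1}$ and $Y=\Omega\circ\tilde S-\Lambda$. The vector in braces in (4.4) equals $\sigma\circ w$, where
$$w=\Lambda e+\xi,\qquad\xi=Y\mathbf 1+Ye+e/\sigma^2+(1/\sigma-1)^2.$$
Since $I-G\Lambda=\ell G$, the error $\hat e=\sigma\circ\hat d-1$ satisfies
$$\hat e=h-e'\circ(e-h),\qquad h=\ell Ge-G\xi-G(e''\circ w).\tag{6.13}$$

*The term $\xi$.* As in (6.7), $\langle Y\mathbf 1\rangle\preceq C\Lambda/n$. With $\tilde z=\Gamma_0x$, Cauchy–Schwarz and (6.1) give
$$a^\top\mathrm E(Y^2)a\le\frac1m\sum_k\mathrm E\big[\tilde z_k^2\{\Omega D(a)\tilde z\}_k^2\big]\le\frac Cm\|\Omega D(a)\Gamma_0\|_F^2\le\frac C{m\lambda}a^\top\Lambda a.$$
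Hence $\langle Ye\rangle\lesssim(\ell/n)\Lambda$ by (6.12). Using (6.4) and (6.12) for the other two terms, we obtain
$$\langle\xi\rangle\lesssim(\ell/n)G^{-1}\preceq2\ell^2I.\tag{6.14}$$

*The term $\Lambda e$.* Put $L=1/(t\lambda)\le n^{1/4}\ell$ and $\Lambda_1=(\Omega-M)\circ R_0$. By (4.2),
$$0\preceq\Lambda_1\preceq LG_1^{-1},\qquad\operatorname{tr}\Lambda_1=\operatorname{tr}(\Omega-M)\le\lambda^{-1}\operatorname{tr}(I-MR_0)\le pL.$$
Since $\Lambda=M\circ R_0+\Lambda_1$, it follows that $\Lambda G_1\Lambda\preceq2M\circ R_0+2L\Lambda_1$. Combining this with (6.12) and (6.14) gives
$$\langle w\rangle\lesssim\ell^2I+(L/n)\Lambda_1.$$

*The entrywise products.* Conditionally independent vectors satisfy $\langle v\circ v'\rangle=\langle v\rangle\circ\langle v'\rangle$. Therefore
$$\langle e''\circ w\rangle\lesssim(\ell^2/n)I+Ln^{-2}\operatorname{diag}(\Lambda_1).$$
Let $Q=Ln^{-2}G\operatorname{diag}(\Lambda_1)G$. Then
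$$\operatorname{tr}Q\le\frac{pL^2}{n^2\ell^2}\le Cn^{-1/2},\qquad\operatorname{tr}(\Lambda Q)\le\frac{pL^2}{n^2\ell}\le C\ell n^{-1/2}.$$
The three terms of $h$ in (6.13) give $\langle h\rangle\lesssim(\ell/n)G+Q\preceq I/n+Q$. Since $e'$ is conditionally independent of $(e,h)$,
$$\langle\hat e\rangle\lesssim\frac\ell nG+\frac1{n^2}I+Q+\frac1n\operatorname{diag}(Q).$$
The diagonal entries on the right are $O(n^{-1/2})$. After multiplication on both sides by $\Lambda^{1/2}$, the first two terms have spectral norm at most $\ell/n$, and the last two have trace $O(\ell n^{-1/2})$. This proves (6.5) and completes the proof of Lemma 6.3. ∎

### 6.4. Proof of Theorem 2.1

Put $\theta_W^2=\operatorname{tr}[(W\Sigma-I)^2]$. Let $U_0(\mathcal B)$ be the statistic $U_0$ of Lemma 6.2, computed from the isotropic vectors underlying $\mathcal B$. Under (2.2), the appropriate version of the test has $\zeta_n\to0$.

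#### 6.4.1. Size

In terms of the isotropic vectors, $W$ becomes $B^\top B$ with $B=M^{1/2}D(\sigma\circ u)\Gamma_0$. Lemma 6.3 gives $\|B-M^{1/2}\Gamma_0\|_F=O_P(1)$, and (4.2) gives $\|\Gamma_0^\top M\Gamma_0-I\|_F^2\le p/t$. Hence $\theta_W^2=O_P(n^{1/4})$, and Lemma 6.2(a) yields
$$U(\mathcal B_2;W,W)=U_0(\mathcal B_2)+\theta_W^2+O_P(n^{-1/4}).\tag{6.15}$$

Similarly, $\hat A_1$ becomes the symmetric part $I+F$ of $(B_\circ+E_1)^\top(B_\circ+E_2)$, where
$$B_\circ=\Gamma_0^{-1}D(\sigma\circ d^\circ)\Gamma_0,\qquad E_a=\Gamma_0^{-1}D(\hat e_a)\Gamma_0.$$
Define $F'$ from $E_3,E_4$ in the same way, and put $F_\circ=B_\circ^\top B_\circ-I$. With $b=\|d^\circ-d^*\|_{\mathcal H_\Omega(\Sigma)}=O_P(1)$, we have $\|B_\circ-I\|_F\le b$ and $\|F_\circ\|_F\le2b+b^2$.

The matrix $\mathrm E(E_a\otimes E_a\mid\mathcal F)$ has the same entries as $\langle\operatorname{vec}E_a\rangle$, in a different arrangement. Since $\|\Gamma_0^{-1}D(v)\Gamma_0\|_F^2=v^\top\Lambda v$ for every $v$, its Frobenius norm is
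$$\zeta:=\|\Lambda^{1/2}\langle\hat e\rangle\Lambda^{1/2}\|_F=O_P(\zeta_n).$$

Let $\Pi$ be a product of $j\ge1$ of the matrices $E_a$ with distinct indices, possibly transposed, interlaced with factors $B_\circ$, $B_\circ^\top$ or $F_\circ$. By independence, $\mathrm E(\Pi\otimes\Pi\mid\mathcal F)$ factorizes, and $j$ of its factors have Frobenius norm $\zeta$. Also
$$\|\Pi\|_F^2=(\operatorname{vec}I)^\top(\Pi\otimes\Pi)\operatorname{vec}I,\qquad(\operatorname{tr}\Pi)^2=\operatorname{tr}(\Pi\otimes\Pi).$$
Thus $\mathrm E(\|\Pi\|_F^2\mid\mathcal F)=O_P(p\zeta^j)$. If $j\ge2$, or if $\Pi$ contains $F_\circ$, then Cauchy–Schwarz also gives $\mathrm E\{(\operatorname{tr}\Pi)^2\mid\mathcal F\}=O_P(\zeta^j)$.

The matrices $F-F_\circ$ and $F'-F_\circ$ are sums of such products with $j\le2$. The matrix $FF'-F_\circ^2$ is a sum of such products with $j\le4$, and each of its terms with $j=1$ contains $F_\circ$. Lemma 6.2(a) now gives
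$$U(\mathcal B_2;\hat A_1,\hat A_2)=U_0(\mathcal B_2)+\|F_\circ\|_F^2+O_P(\zeta_n^{1/2}+\zeta_n^2).\tag{6.16}$$
This estimate does not require $\zeta_n\to0$.

By (6.15) and (6.16), both $V$ and $V'$ equal $\|F_\circ\|_F^2-\theta_W^2+O_P(\zeta_n^{1/2})$. Hence (R2) has probability $o(1)$. By (6.5) and the eighth moment bound in (6.1),
$$\mathrm P\Big(\max_k|\hat d_k-d_k^\circ|>\tfrac12n^{-1/16}\,\Big|\,\mathcal F\Big)=O_P(p\,n^{1/2}n^{-2})=o_P(1).$$
Together with (6.4) and (6.6), this shows that (R3) has probability $o(1)$ in Version II, and at most $4C_0\vartheta^q+o(1)$ in Version I.

Finally, Lemma 6.2(c) gives
$$T=U_0(\mathcal B_*)+\|F_\circ\|_F^2+o_P(1).$$
In Version II, $F_\circ=0$. In Version I, (6.6) shows that $\|F_\circ\|_F\to0$ in probability as $n\to\infty$ and then $q\to\infty$. Lemma 6.2(b) proves the claim about the size.

#### 6.4.2. Power

Take any sequence of alternatives with $\delta(R)\ge\epsilon$. Put
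$$\bar d=\mathrm E(\hat d\mid\mathcal F),\qquad\bar\theta^2=\operatorname{tr}[(D(\bar d)\Sigma D(\bar d)\Omega-I)^2].$$
Conditional independence gives the exact identities
$$\mathrm E\{U(\mathcal B_2;\hat A_1,\hat A_2)\mid\mathcal F\}=\bar\theta^2,\qquad\mathrm E\{U(\mathcal B_2;W,W)\mid\mathcal F\}=\theta_W^2.\tag{6.17}$$
Given $\mathcal F$, these statistics and the coordinates of $\hat d$ are polynomials of degree at most $8q+4$ in a log-concave vector. We claim that each of the following events has probability $o(1)$.

1. *(R3) does not occur, and $\min_k\bar d_k\le0$.* Choose an $\mathcal F$-measurable $k$ with $\bar d_k\le0$. Then $|\hat d_{1k}-\bar d_k|\ge1/2$ and $|\hat d_{1k}-\hat d_{2k}|\le n^{-1/16}$. Apply (6.2).
2. *(R2) does not occur, and $\theta_W^2>n^{2/5}$.* The conditional $L^2$ norm of $U(\mathcal B_2;W,W)$ is at least $\theta_W^2$. Apply (6.1) with $\eta=n^{1/3}$.
3. *(R2) does not occur, and $|V-\bar\theta^2+\theta_W^2|>\zeta_n^{1/16}$.* Apply (6.2) to the conditionally i.i.d. pair $V,V'$.

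If $\bar d$ has positive entries, then $\bar\theta^2\ge\delta^2(R)\ge\epsilon^2$ by (2.1). The matrices $W$ and $\Sigma$ depend only on $\mathcal B_0$ and $\mathcal B_1$, so Lemma 6.2(c) applies on the event $\theta_W^2\le n^{2/5}$. Thus, outside an event of probability $o(1)$, acceptance implies
$$\epsilon^2+U_0(\mathcal B_*)+o_P(1)\le T\le2(p/N)z_\alpha.$$
By Lemma 6.2(b), the lower limit of the power is at least $\Phi(\epsilon^2/(2y_q)-z_\alpha)$. Let $q\to\infty$. ∎

### 6.5. Proof of Theorem 2.2

Fix $\epsilon'>\epsilon$. Let $\Delta$ be symmetric with zero diagonal and independent equiprobable entries $\pm\omega$ above the diagonal, where $\omega^2p(p-1)=\epsilon'^2$. The norm bound for Wigner matrices [1, Chapter 5] gives $\|\Delta\|\le3\omega\sqrt p$ with probability tending to one. Consider the covariance matrix $R_0^{1/2}(I+\Delta)R_0^{1/2}$.

*Separation.* Put $B_D=R_0^{-1/2}DR_0^{1/2}$ and $P_D=B_D^\top B_D$. On the event above,
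$$\delta\ge(1-\|\Delta\|)\inf_D\|P_D-(I+\Delta)^{-1}\|_F\ge(1-o(1))\inf_D\|P_D-I+\Delta\|_F-o(1).$$
If $\|P_D-I\|_F\ge2\epsilon'$, the last norm is at least $\epsilon'$.

The remaining matrices $B_D$ are bounded in spectral norm and lie in a $p$-dimensional linear space. They therefore have a $p^{-1}$-net of size at most $(Cp)^p$, whatever $R_0$ is. At each net point, Hoeffding's inequality gives
$$\mathrm P\{|\operatorname{tr}[(P_D-I)\Delta]|>p^{-1/4}\}\le2e^{-cp^{3/2}}.$$
Moving to a net point changes this trace by $O(p^{-1/2})$, so its supremum is $o_P(1)$. Since
$$\|P_D-I+\Delta\|_F^2\ge\epsilon'^2-2|\operatorname{tr}[(P_D-I)\Delta]|,$$
we obtain $\delta\ge\epsilon$ with probability tending to one.

*Second moment.* Condition the prior on $\delta\ge\epsilon$ and $\|\Delta\|\le3\omega\sqrt p$. Let $\mathcal L_n$ be the likelihood ratio of the resulting mixture with respect to $N(0,R_0)^{\otimes n}$. For independent draws $\Delta,\Delta'$,
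$$\mathrm E_0\mathcal L_n^2=\mathrm E\det(I-\Delta\Delta')^{-n/2}=\mathrm E\exp\Big\{\frac n2\operatorname{tr}\Delta\Delta'+\frac n4\operatorname{tr}[(\Delta\Delta')^2]+O(1/n)\Big\}.$$
The second term in the exponent is bounded on the support of the prior. Before conditioning, and given $\Delta'$, the trace $\operatorname{tr}[(\Delta\Delta')^2]$ is a Rademacher quadratic form with mean and standard deviation $O(\omega^2)$. So this term tends to zero in probability. Also before conditioning,
$$\mathrm E\exp\Big(\frac n2\operatorname{tr}\Delta\Delta'\Big)=\cosh(n\omega^2)^{p(p-1)/2}\to e^{h^2},\qquad h=\frac{\epsilon'^2}{2y},$$
and this exponential has bounded second moment. Hence $\mathrm E_0\mathcal L_n^2\to e^{h^2}$.

*Limit of the likelihood ratio.* We identify the limit by matching second moments, as in [2]. Let $Z_n=U_0/(2y)$, computed from the vectors $R_0^{-1/2}\mathbf y_i$. By Lemma 6.2, $Z_n\Rightarrow Z\sim N(0,1)$ under the null, and $Z_n\Rightarrow Z+h$ under the mixture. For bounded continuous $g$, expanding the square gives
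$$\mathrm E_0\{\mathcal L_n-g(Z_n)\}^2\to\mathrm E\{e^{hZ-h^2/2}-g(Z)\}^2.$$
The right side can be made arbitrarily small. Thus $\mathcal L_n\Rightarrow e^{hZ-h^2/2}$, and $\mathcal L_n$ is uniformly integrable. With $c=e^{hz_\alpha-h^2/2}$, every test with $\mathrm E_0\phi\le\alpha$ satisfies
$$\mathrm E_0(\phi\mathcal L_n)\le c\alpha+\mathrm E_0(\mathcal L_n-c)_+\to\Phi(h-z_\alpha).$$
Letting $\epsilon'\downarrow\epsilon$ proves the upper bound. Under (2.2), the matching lower bound follows from Theorem 2.1 at levels $\alpha'\uparrow\alpha$. ∎

### 6.6. Proof of Theorem 3.1

In this subsection $u=p^{-1/2}\mathbf 1$. The matrix $R^{(\lambda)}$ is proportional to
$$\Sigma_s=I-(1-s)uu^\top,\qquad s=\frac{\lambda(p-1)}{p-\lambda}.$$
Put $v=s/(1-s)=\lambda(p-1)/\{p(1-\lambda)\}$, and define $s',v'$ from $\lambda'$. Then $v'-v\le4(\lambda'-\lambda)$ and $s'/s\ge\lambda'/\lambda$.

#### 6.6.1. Removal of the scales

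Take $\mu=0$, and write the $p\times n$ data matrix as $D(r)Z$, where the rows of $Z$ have unit length. Under either hypothesis, multiply the rows by independent factors whose logarithms are uniform on $[-a,a]$. As $a\to\infty$ with $n$ fixed, the shift of this uniform law by $\log r$ becomes negligible in total variation. Hence the distance between the two mixtures tends to the distance between the two laws of $Z$. It suffices to bound the latter.

Let $\chi(r)$ be the product of $p$ chi densities with $n$ degrees of freedom, and let $\varphi_v$ be the $N(0,vI_n)$ density. Since $\Sigma_s^{-1}=I+v^{-1}uu^\top$, the density of $Z$ under $\Sigma_s$, relative to its law under $I$, is
$$f_v(Z)=\{2\pi(1+v)\}^{n/2}\int\varphi_v(p^{-1/2}Z^\top r)\,\chi(r)\,dr.$$

Because $p>n$, we may define $\Theta(Z)=pZ(Z^\top Z)^{-2}Z^\top$, which satisfies $p^{-1}Z^\top\Theta Z=I_n$. The heat equation then gives
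$$\partial_v\varphi_v(p^{-1/2}Z^\top r)=\frac12\sum_{k,l}\Theta_{kl}\,\partial_{r_k}\partial_{r_l}\varphi_v(p^{-1/2}Z^\top r).$$
Integrate by parts twice; the boundary terms vanish for $n\ge3$. With $g(x)=x-(n-1)/x$, applied entrywise, and its derivative $\dot g$, we obtain
$$\partial_vf_v=\frac{f_v}2\Big\{\frac n{1+v}+\mathrm E_v[\Psi(r,\Theta(Z))\mid Z]\Big\},\qquad\Psi(r,\Theta)=g(r)^\top\Theta g(r)-\sum_k\Theta_{kk}\dot g(r_k).\tag{6.18}$$

#### 6.6.2. A bound for the score

Let $\mathcal E$ be the set of $p\times n$ matrices with all singular values in $[c,1/c]$, for a small constant $c=c(y)$. On $\mathcal E$ we have $\|\Theta\|\le Cn$, and $\Theta$ is $Cn$-Lipschitz in spectral norm. Write $O_*(a)$ for a variable whose $L^j$ norm is $O(a)$ for every fixed $j$, uniformly in $s$.

Let $X=D(r)Z$ be a standard Gaussian matrix, so that $r$ and $Z$ are independent. Put $J=\Sigma_s^{1/2}=I-\beta uu^\top$, where $0\le\beta\le1$, and write $JX=D(\tilde r)\tilde Z$. Thus $(\tilde r,\tilde Z)$ has the law corresponding to $\Sigma_s$. With $w=X^\top u$ and $X_k$ the $k$th row of $X$,
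$$\tilde r_k^2-r_k^2=-2\beta p^{-1/2}X_k\cdot w+\beta^2|w|^2/p=O_*(1).$$
Both $\sqrt n/r_k$ and $\sqrt n/\tilde r_k$ equal $1+O_*(n^{-1/2})$. Hence $\tilde r_k-r_k=O_*(n^{-1/2})$ and $\|Z\|=O_*(1)$. Moreover,
$$\tilde Z=D(r/\tilde r)Z-\beta\,(\sqrt n\,u/\tilde r)\,\{Z^\top(u\circ r/\sqrt n)\}^\top.$$
The quantities $|r/\tilde r-1|$, $|\sqrt n\,u/\tilde r-u|$ and $|u\circ r/\sqrt n-u|$ are all $O_*(n^{-1/2})$. Therefore
$$\|\tilde Z-JZ\|=O_*(n^{-1/2}).\tag{6.19}$$

The singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt n+a$ of $\sqrt k$, except with probability at most $2e^{-a^2/2}$ [8, Theorem II.13]. Apply this with $k=p-1$ and $k=p$ to
$$X^\top(I-uu^\top)X\preceq X^\top J^2X\preceq X^\top X.$$
Since $y>1$, this and (6.19) show that both $\tilde Z$ and $JZ$ belong to $\mathcal E$, except on an event of probability $O(n^{-j})$ for every $j$. On $\{\tilde Z\in\mathcal E\}$ we have $\Psi(\tilde r,\Theta(\tilde Z))=O_*(n^2)$, so the exceptional event contributes negligibly to the expectation below.

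We also have
$$|g(r)|^2+\sum_k\dot g(r_k)=O_*(n),\qquad|g(\tilde r)-g(r)|+\sum_k|\dot g(\tilde r_k)-\dot g(r_k)|=O_*(1).$$
When $\tilde Z$ and $JZ$ belong to $\mathcal E$, it follows from (6.19) that
$$\Psi(\tilde r,\Theta(\tilde Z))=\Psi(r,\Theta(JZ))+O_*(n^{3/2}).$$
The matrix $\Theta(JZ)$ is independent of $r$, and integration by parts gives $\mathrm Eg(r_k)=0$ and $\mathrm Eg(r_k)^2=\mathrm E\dot g(r_k)$. Given $Z$, the first term on the right therefore has mean zero and variance at most $C\|\Theta(JZ)\|_F^2\le Cn^3$. We conclude that
$$\mathrm E_v\big[|\Psi(r,\Theta(Z))|\,1\{Z\in\mathcal E\}\big]\le Cn^{3/2}.$$
Integrating (6.18) over $\mathcal E$ and from $v$ to $v'$ bounds the total variation distance by $Cn^{3/2}(v'-v)+C/n$. This proves (3.1).

#### 6.6.3. Separation

For a positive diagonal $D$, let $Y=\Sigma_s^{-1/2}D\Sigma_{s'}D\Sigma_s^{-1/2}$. If $\operatorname{tr}D^2\ge p/2$, then $u^\top Yu\ge s'/(2s)$, since $\Sigma_{s'}\succeq s'I$. Otherwise, the trace of $Y$ on $u^\perp$ is at most $p/2$, so $\|Y-I\|_F\ge\sqrt p/3$ for $p\ge6$. Hence, for the null $R^{(\lambda)}$,
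$$\delta(R^{(\lambda')})\ge\min\Big\{\frac{\lambda'}{2\lambda}-1,\ \frac{\sqrt p}3\Big\}.$$
Taking $\lambda'=2(1+\epsilon)\lambda$ in (3.1) shows that
$$\beta_n(R^{(\lambda)},\epsilon)\to\alpha\quad\text{whenever}\quad\epsilon\le\sqrt p/3\ \text{ and }\ n^{3/2}\lambda(1+\epsilon)\to0.\tag{6.20}$$
This gives the remaining claims. ∎

### 6.7. Proof of Theorem 3.2

Suppose that $b_n\to\infty$, and take any sequence $R_0$ with $\lambda\ge\lambda_n$. Use Version II with $q=40$. Reject if (R3) occurs or if
$$|U(\mathcal B_2;\hat A_1,\hat A_2)|>b_n\epsilon_n^2.$$
Under $H_0$ we have $F_\circ=0$ and $\zeta_n\le\epsilon_n$, so (6.16) shows that this statistic is $O_P(\epsilon_n^2)$. The bound for (R3) in Section 6.4.1 does not use (2.2). Hence the size tends to zero.

Now let $\delta(R)\ge b_n\epsilon_n$. If some $\bar d_k\le0$, item 1 of Section 6.4.2 applies. Otherwise, (6.17) shows that the conditional mean of the statistic is at least $b_n^2\epsilon_n^2$. By (6.1), the conditional probability of acceptance is then at most $Cb_n^{-1/(8q+4)}$. So the power tends to one.

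Suppose instead that $b_n\to0$. Passing to subsequences, we may assume that $b_n\epsilon_n$ either tends to zero or is bounded away from zero. In the first case, apply Theorem 2.2 with arbitrarily small $\epsilon$. In the second case $\epsilon_n\to\infty$, so $n^{3/2}\lambda_n(1+b_n\epsilon_n)\to0$. Also $b_n\epsilon_n=o(\sqrt p)$, because $\lambda_n\ge n^{-2}$. Thus (6.20) applies to $R_0=R^{(\lambda_n)}$. Since always $\beta_n\ge\alpha$, the proof is complete. ∎
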